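# Limits of pure dynamic programming for the maximum directed cut problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well pure dynamic programming, modelled by $(\max,+)$ circuits, can approximate the weighted maximum directed cut problem on $n$ vertices. If the output may never exceed the optimum, the best ratio attainable in size $2^{o(n)}$ is $\frac13$ for general digraphs and $\frac12$ for bipartite digraphs. If the output may first be divided by a scale factor of at most $2^{n^{1/5}}$, the best ratios attainable in size $2^{o(n^{1/5})}$ are $\frac49$ and $\frac23$. The last two thresholds also hold for monotone networks of that size with real coefficients and depth at most $n^{1/5}$. Such computations therefore fall short of the $\frac9{20}$- and $\frac12$-approximation algorithms of Halperin and Zwick, and of their exact algorithm for bipartite digraphs. More generally, for every finite constraint satisfaction problem, the threshold of these networks equals the known threshold of sketching algorithms. All the lower bounds are unconditional.

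## 1 Introduction

In the MAX DI-CUT problem, the arcs of a digraph carry nonnegative weights, and we look for a set of vertices whose outgoing arcs have the largest total weight. MAX CUT is the special case in which opposite arcs have equal weights. Semidefinite programming gives a ratio of 0.878 for MAX CUT (Goemans and Williamson [GW95]) and of 0.874 for MAX DI-CUT (see Brakensiek *et al.* [BHPZ23]).

Halperin and Zwick [HZ01] asked what can be done by simpler means, and whether the directed problem is then the harder of the two. They viewed MAX DI-CUT as an independent set problem in the line graph. Packing paths of length two gave them ratios of $\frac25$ and $\frac9{20}$. Bipartite matching gave them a ratio of $\frac12$, and an exact algorithm for bipartite digraphs. (With weights, a minimum cut takes the place of the matching.) Buchbinder *et al.* [BFNS15] later obtained $\frac12$ in randomized linear time.

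We ask how far this simplification can go. Could a plain recurrence do the work of the packing or the matching? A *pure* dynamic program is a fixed recurrence that uses only maxima and sums, that is, a $(\max,+)$ circuit. Lower bounds for exact computation by such circuits go back to Jerrum and Snir [JS82]. Korhonen [Kor21] proves such bounds for independent sets, and Hertrich and Stargalla [HS26] prove bounds that allow multiplication by scalars. Jukna and Seiwert [JS20] study approximation by these circuits.

The strongest earlier limit that we know of for MAX DI-CUT comes from linear programming. A small circuit, or a small monotone neural network, yields a small linear program (Hertrich and Loho [HL24]), and small linear programs cannot beat $\frac12$ even for MAX CUT (Kothari, Meka and Raghavendra [KMR17]). This argument cannot go below $\frac12$, as the standard relaxation attains that ratio (Trevisan [Tre98]). It gives nothing for bipartite digraphs, where that relaxation is exact.

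Here we go below the linear programming barrier and find the exact thresholds.

| | general digraphs | bipartite digraphs | size needed to gain a fixed $\epsilon$ |
|---|---|---|---|
| unscaled circuits | $1/3$ | $1/2$ | $2^{\Omega(n)}$ |
| scaled circuits | $4/9$ | $2/3$ | $2^{\Omega(n/\log^4(\lambda n))}$ at scale $\lambda$ |
| monotone networks | $4/9$ | $2/3$ | $2^{\Omega(n/d^4)}$ at depth $d$ |

Each ratio in the table is attained in polynomial size, with constant scale in the second row and depth one in the third. As $\frac25<\frac49<\frac9{20}$, pure dynamic programming at moderate scale beats the first guarantee of [HZ01] but cannot reach the second. For MAX CUT, the best of $O(n)$ fixed cuts, drawn from a pairwise independent sample space, already gives $\frac12$. In these models, then, the directed problem is strictly harder.

The constant $\frac49$ is familiar from streaming. Chou, Golovnev and Velusamy [CGV20], improving on Guruswami, Velingker and Velusamy [GVV17], showed that it is the threshold for one pass and $o(\sqrt n)$ space. Our $\frac49$ upper bound and our hard distributions for general digraphs are essentially theirs. Our main contribution is to show that these distributions also defeat shallow networks of nearly exponential size, although such networks may read every weight many times. The argument applies to every constraint satisfaction problem, and it recovers the sketching thresholds of Chou, Golovnev, Sudan and Velusamy [CGSV21].

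## 2 Preliminaries

Let $V=\{1,\dots,n\}$. We consider two digraphs $(V,A)$. The digraph $K_n$ has all $n(n-1)$ arcs. For even $n$, the digraph $B_n$ has two sides $V_1,V_2$ of size $n/2$ and all the arcs between them, in both directions. An instance is a vector $w\in\mathbb R_{\ge0}^A$. We write $w(X,Y)$ for the weight of the arcs from $X$ to $Y$, and let $opt(w)=\max_X w(X,V-X)$. Two arcs are adjacent in the *line graph* if the head of one is the tail of the other. No directed cut contains two adjacent arcs.

**Definition 2.1 (Networks and circuits)** *A* network *is an acyclic digraph with one output node. Its sources are variables or real constants. Every other node is a* max gate*, which takes the maximum of its inputs, or a* linear gate*, which takes a linear combination of its inputs with nonnegative coefficients. The* size *is the number of nodes. The* depth *of a node is the largest number of max gates on a path ending at it, and the depth of the network is that of its output. A* circuit *is a network whose gates all have the form $\max\{g,h\}$ or $g+h$.*

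A function $F$ has *ratio* $\alpha>0$ at *scale* $\lambda$ if
$$\alpha\cdot opt(w)\;\le\; F(w)/\lambda\;\le\; opt(w)\qquad\text{for every } w\ge0 .$$
A circuit is *unscaled* if $\lambda=1$, which is the notion used in [JS20]. A network can absorb the scale in one linear gate, so for networks we always take $\lambda=1$. Constants in $\Omega(\cdot)$ may depend on the fixed $\epsilon\in(0,1)$, and $n$ is assumed to be large.

We may assume that an approximating circuit has no constants. Indeed, replacing them all by 0 turns $F(w)$ into $\lim_{t\to\infty}F(tw)/t$, which obeys the same inequalities, and the zeros can then be deleted.

A *parse tree* of a node $g$ in a circuit is obtained by unfolding the circuit from $g$, keeping one input of every max gate and both inputs of every sum. Its weight is the sum of the variables at its leaves. By induction, $g(w)$ is the largest weight of a parse tree of $g$.

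We also use the following standard consequence of Jensen's inequality. If $\theta>0$ and $\ln E[e^{\theta(Z_i-EZ_i)}]\le\theta^2\sigma^2$ for $1\le i\le m$, then
$$E[\max_i Z_i]\;\le\;\max_i E[Z_i]+\frac{\ln m}{\theta}+\theta\sigma^2 . \tag{2.1}$$

## 3 A tight $\frac13$ bound for unscaled circuits

For a partition $(P,R,Q)$ of $V$, call an arc *forward* if it lies in $P\times R$, $R\times Q$ or $P\times Q$. Define
$$F_{P,R,Q}(w)=w(P,Q)+\sum_{v\in R}\max\{w(P,v),\,w(v,Q)\}.$$
This recurrence puts $P$ on the source side and $Q$ on the sink side, and lets each vertex of $R$ choose its side separately. In particular, $F_{P,R,Q}\le opt$.

**Theorem 3.1** *There are unscaled circuits of size $O(n^3)$ with ratio $\frac13$ on $K_n$, and of size $O(n^2)$ with ratio $\frac12$ on $B_n$.*

**Proof:** Identify the vertices with distinct vectors in $\mathbb F_3^{\lceil\log_3n\rceil}$. Every affine map to $\mathbb F_3$ defines a partition $(P,R,Q)$. Take the maximum of $F_{P,R,Q}$ over these $O(n)$ partitions. Each $F_{P,R,Q}$ is at least the weight of the forward arcs of an optimal cut. Under a random affine map, each arc is forward with probability $\frac39$. This gives the first claim. For the second, use $\max\{w(V_1,V_2),w(V_2,V_1)\}$. ■

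We next show that every small unscaled circuit behaves in much the same way. The exchange of subtrees in the proof is the usual tool for these circuits [JS82, Kor21].

**Lemma 3.2** *Let $F\le opt$ be computed by a circuit of size $S$ without constants, and let $n^{-2}\le\delta<1$. There is a family of at most $(S+1)^{1/\delta}$ partitions with the following property. For every parse tree of the output, some partition in the family makes all but $\sqrt{2\delta}\,n^2$ of its leaves forward arcs.*

**Proof:** The leaves of a parse tree of the output are distinct arcs, and they are independent in the line graph. Otherwise, giving weight 1 to a repeated arc, or to two adjacent arcs, and weight 0 to the rest, would give $F\ge2$ and $opt=1$.

Let $g$ be a node of the circuit. An arc is *below* $g$ if it is a leaf of some parse tree of $g$. It is *beside* $g$ if, in some parse tree of the output, it is a leaf outside the subtree of some occurrence of $g$. By exchanging subtrees, any arc below $g$ and any arc beside $g$ occur together in one parse tree of the output, so they are not adjacent.

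Suppose that a vertex $v$ meets both an arc below $g$ and an arc beside $g$. It follows that the arcs at $v$ that are below or beside $g$ either all leave $v$ or all enter $v$. Put $v$ in $P_g$ in the first case and in $Q_g$ in the second. For every set $\Gamma$ of at most $1/\delta$ nodes, our family contains the partition
$$P=\bigcup_{g\in\Gamma}P_g,\qquad Q=\bigcup_{g\in\Gamma}Q_g-P,\qquad R=V-(P\cup Q).$$

Now fix a parse tree of the output, with leaf set $T$. While possible, mark a lowest node that has more than $\delta n^2$ remaining leaves under it, and remove those leaves as one *piece*. The leaves left at the end form a last piece. Every piece has at most $2\delta n^2$ arcs, and at most $1/\delta$ nodes are marked. Let $\Gamma$ be the corresponding nodes of the circuit.

Every arc of $T$ is below or beside each $g\in\Gamma$. Hence no arc of $T$ enters $P$ or leaves $Q$, and the arcs of $T$ that are not forward lie inside $R$.

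If a vertex meets two pieces, consider the marked node $g$ that produced the earlier one. The earlier piece is below $g$ and the later one is beside $g$, so the vertex is not in $R$. Thus, if $R_i$ is the set of vertices of $R$ met by the $i$-th piece, the sets $R_i$ are disjoint. The number of arcs of $T$ inside $R$ is at most
$$\sum_i\min\{2\delta n^2,|R_i|^2\}\;\le\;\sum_i\sqrt{2\delta}\,n\,|R_i|\;\le\;\sqrt{2\delta}\,n^2 .$$
■

**Theorem 3.3** *For fixed $\epsilon$, an unscaled circuit with ratio $\frac13+\epsilon$ on $K_n$, or with ratio $\frac12+\epsilon$ on $B_n$, has size $2^{\Omega(n)}$.*

**Proof:** Fix a small $\delta>0$, and suppose that the size $S$ satisfies $S+1\le e^{\delta^3n}$. List the set $V$ and all the parts of the partitions of Lemma 3.2. For $B_n$, list instead their intersections with $V_1$ and with $V_2$. The list has $O(e^{\delta^2n})$ members.

For a uniformly random $X\subseteq V$, a listed set $Z$ violates $\big||Z\cap X|-|Z|/2\big|\le\delta n$ with probability at most $2e^{-2\delta^2n}$. Hence some $X$ violates none of these conditions. Give weight 1 to the arcs from $X$ to $V-X$, and weight 0 to the rest. Then $opt(w)\ge|A|/4-O(\delta n^2)$.

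Take a parse tree of weight $F(w)$ and its partition, and let $m$ be the number of forward arcs in $A$. These arcs form at most six products of listed sets, so their weight is at most $m/4+O(\delta n^2)$. Therefore
$$F(w)\le m/4+O(\sqrt\delta\,n^2).$$
In $K_n$ we have $m=|P||R|+|R||Q|+|P||Q|\le n^2/3$. In $B_n$ we have $m\le|A|/2$, as two opposite arcs cannot both be forward. The ratio is thus at most $\frac13+O(\sqrt\delta)$ or $\frac12+O(\sqrt\delta)$, respectively. For $\delta$ small enough this is a contradiction. ■

## 4 Random inputs that shallow networks cannot separate

With scaling, a parse tree may repeat an arc and may contain adjacent arcs, so the preceding argument fails. We compare instead the expected output of a network on two random inputs. We do this in a setting general enough for Section 6.

Let $\mathcal E$ be a finite set of *positions*, each with a variable $w_e$. Each position $e$ has a set of $k\ge2$ vertices, and we write $v\in e$ for its members. For MAX DI-CUT, the positions are the arcs. Fix $0<p\le1$ and $C\ge1$ such that
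$$\text{any two distinct vertices lie together in at most } C/(pn) \text{ positions.} \tag{4.1}$$
In particular, $p|\mathcal E|\le Cn$. Let $\Sigma$ be a finite set of labels.

**Definition 4.1 (Models)** *A* model *$r$ gives each position $e$ a function $r_e:\Sigma^V\to[0,1]$ that depends only on the labels of the vertices of $e$. To sample from $r$, choose $s\in\Sigma^V$ uniformly. Then, independently for each $e$, set $w_e=1$ with probability $p\,r_e(s)$, and $w_e=0$ otherwise. Expectation is denoted by $E_r$. Two models $r,r'$* match *if $E[r_e\mid s_v]=E[r'_e\mid s_v]$ whenever $v\in e$.*

Let $\mu\in\mathbb R_{\ge0}^{\mathcal E}$. A function $f$ on $\{0,1\}^{\mathcal E}$ is *$\mu$-Lipschitz* if changing any one $w_e$ changes $f$ by at most $\mu_e$. The *load* of a vertex is
$$\ell_v(\mu)=p\sum_{e\ni v}\mu_e .$$
Changing $s_v$ affects only the positions containing $v$, and changes each of their probabilities by at most $p$. Hence, in every model, it changes $E_r[f\mid s]$ by at most $\ell_v(\mu)$.

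**Lemma 4.2** *Let $f$ be $\mu$-Lipschitz, and let $\theta>0$ satisfy $\theta\mu_e\le1$ for all $e$. Then*

*(i) $\ \ln E_r\big[e^{\theta(f-E_r[f\mid s])}\mid s\big]\le\theta^2p\sum_e\mu_e^2$ for every $s$;*

*(ii) $\ \ln E_r\big[e^{\theta(f-E_rf)}\big]\le\theta^2\big(p\sum_e\mu_e^2+\frac18\sum_v\ell_v(\mu)^2\big)$.*

**Proof:** Given $s$, expose the variables one at a time. The martingale increment at $e$ has absolute value at most $\mu_e$ and conditional variance at most $p\mu_e^2$. As $e^x\le1+x+x^2$ for $|x|\le1$, we get (i). For (ii), expose also the labels one at a time. The increment of $E_r[f\mid s]$ at $v$ lies in an interval of length $\ell_v(\mu)$, so by Hoeffding's lemma it contributes at most $\theta^2\ell_v(\mu)^2/8$. ■

The next lemma bounds the cost of making one position ignore some of its labels. The cost involves only the loads of the ignored vertices.

**Lemma 4.3** *Let $f$ be $\mu$-Lipschitz, and let $J$ be a subset of the vertices of a position $e$. Obtain $\tilde r$ from $r$ by replacing $r_e$ with $E[r_e\mid s_J]$. Then*
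$$|E_rf-E_{\tilde r}f|\;\le\;2p\sum_{v\in e-J}\ell_v(\mu).$$

**Proof:** Let $\Delta(s)$ be the expectation, given $s$, of the difference between $f$ with $w_e=1$ and $f$ with $w_e=0$. It is the same in both models, and
$$E_rf-E_{\tilde r}f=p\,E[(r_e-\tilde r_e)\Delta].$$
Let $\Delta_0(s)$ be the value of $\Delta$ after the labels of $e-J$ are overwritten by a fixed label. The function $r_e-\tilde r_e$ averages to zero over these labels, and $\Delta_0$ does not depend on them. Hence $E[(r_e-\tilde r_e)\Delta_0]=0$. Changing $s_v$ changes $\Delta$ by at most $2\ell_v(\mu)$, so $|\Delta-\Delta_0|\le2\sum_{v\in e-J}\ell_v(\mu)$. The lemma follows, as $|r_e-\tilde r_e|\le1$. ■

Give each node $g$ of a network a *slope vector* $\mu^g$, as follows. For the variable $w_e$ it is the unit vector $\mathbf 1_e$, and for a constant it is 0. A linear gate takes the corresponding combination of the slope vectors of its inputs. A max gate takes their coordinatewise maximum. By induction, $g$ is $\mu^g$-Lipschitz and
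$$\mu^g_e=\lim_{t\to\infty}g(t\mathbf 1_e)/t. \tag{4.2}$$
The *mass* of $g$ is $M(g)=p\sum_e\mu^g_e$.

**Theorem 4.4** *Assume (4.1), and let $r,r'$ be matching models. Let $g$ be a node of depth at most $d$ in a network of size at most $S$, where $1\le\ln S\le n$. Then*
$$|E_rg-E_{r'}g|\;\le\;7k^2C\,d\left(\frac{\ln S}{n}\right)^{1/4}M(g).$$

**Proof:** Let $\kappa=(n/\ln S)^{1/4}\ge1$ and $\eta=7k^2C/\kappa$. We use induction on the length of the longest path ending at $g$, for all networks at once. At a source, the two expectations are equal. At a linear gate, both expectation and mass are linear, so the claim follows from the claims for the inputs.

Let $g=\max_ig_i$, and write $\mu=\mu^g$, $M=M(g)$ and $\ell_v=\ell_v(\mu)$. If $M=0$ then $g$ is constant, so assume that $M>0$. Note that $\sum_v\ell_v=kM$. We first make the two models agree on the few positions that can cause large fluctuations, and then use concentration on the rest.

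*Step 1: the heavy positions.* Define:

- $W$, the set of vertices with $\ell_v>\kappa M/n$;
- $H_1$, the set of positions that meet $W$;
- $H_2$, the set of other positions with $\mu_e>\kappa^2M/n$.

Then $|W|\le kn/\kappa$ and $p|H_2|\le n/\kappa^2$. For each $e\in H_1$, choose a vertex $u(e)\in e\cap W$ and replace $r_e$ with $E[r_e\mid s_{u(e)}]$. For each $e\in H_2$, replace $r_e$ with $E[r_e]$. Call the resulting model $\tilde r$. Define $\tilde r'$ from $r'$ using the same choices.

Make the replacements one at a time and apply Lemma 4.3. By (4.1), a given vertex $v$ belongs to $e-\{u(e)\}$ for at most $|W|C/(pn)$ positions $e\in H_1$. The vertices of a position in $H_2$ have load at most $\kappa M/n$. Therefore
$$|E_rg-E_{\tilde r}g|\;\le\;2p\cdot\frac{|W|C}{pn}\cdot kM+2p|H_2|\cdot\frac{k\kappa M}{n}\;\le\;\frac{(2k^2C+2k)M}{\kappa}. \tag{4.3}$$
The same bound holds for $r'$ and $\tilde r'$.

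Write $w=(z,y)$, where $z$ consists of the variables in $H_1\cup H_2$. In the new models, the probabilities of $z$ depend only on labels in $W$, and those of $y$ only on labels outside $W$. Thus $z$ and $y$ are independent. As $r$ and $r'$ match, $z$ has the same distribution under $\tilde r$ and $\tilde r'$. The replacements do not change the distribution of $y$ in either model.

*Step 2: the remaining positions.* Fix $z$ and substitute it into the network as constants. Denote the resulting nodes by $g^z$ and $g_i^z$. The slope vector $\nu$ of $g_i^z$ vanishes on $H_1\cup H_2$ and is at most $\mu$ elsewhere. So $\nu_e\le\kappa^2M/n$ for all $e$, and $\ell_v(\nu)\le\kappa M/n$ for all $v$. It follows that
$$p\sum_e\nu_e^2+\frac18\sum_v\ell_v(\nu)^2\;\le\;\Big(\kappa^2+\frac{k\kappa}8\Big)\frac{M^2}{n}\;\le\;\frac{k\kappa^2M^2}{n}.$$
Take $\theta=n/(\kappa^3M)$, so that $\theta\nu_e\le1$. The gate has at most $S$ distinct inputs. Lemma 4.2(ii) and (2.1) give
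$$E_rg^z\;\le\;\max_iE_rg_i^z+\frac{(1+k)M}{\kappa}.$$
Each $g_i^z$ has depth at most $d-1$ and mass at most $M$. By the induction hypothesis,
$$E_rg_i^z\;\le\;E_{r'}g_i^z+(d-1)\eta M\;\le\;E_{r'}g^z+(d-1)\eta M.$$
Average over $z$, and apply (4.3) to both models. As $4k^2C+5k+1\le7k^2C$, we get
$$E_rg-E_{r'}g\;\le\;(d-1)\eta M+\frac{(4k^2C+5k+1)M}{\kappa}\;\le\;d\eta M.$$
Exchanging $r$ and $r'$ completes the induction. ■

Finally, we need to estimate the optimum of a random input.

**Lemma 4.5** *Assume (4.1). Suppose that $opt(w)$ is the maximum of at most $q^n$ sums of distinct variables. Let $p\,r(s)$ denote the weight vector $(p\,r_e(s))_e$. Then*
$$E_r[opt]\;\le\;E[opt(p\,r(s))]+(1+\ln q)\sqrt C\,n.$$

**Proof:** Condition on $s$, and apply Lemma 4.2(i) and (2.1) to the sums, with $\theta=1/\sqrt C$ and $\sigma^2=Cn$. ■

## 5 A tight $\frac49$ bound at moderate scale or depth

We begin with the upper bound, whose first half is due to [CGV20]. Let
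$$U(w)=\frac12\sum_{v\in V}\max\{w(v,V),\,w(V,v)\}.$$

**Theorem 5.1** *The function $2U$ is computed by a circuit of size $O(n^2)$ and depth one. It has ratio $\frac49$ at scale $\frac92$ on $K_n$, and ratio $\frac23$ at scale 3 on $B_n$.*

**Proof:** The weight of the cut defined by $X$ is at most $w(X,V)$ and at most $w(V,V-X)$. Averaging gives $opt\le U$.

Let $X_0=\{v: w(v,V)\ge w(V,v)\}$ and $a=w(X_0,V-X_0)$. Let $b$ be the weight of the arcs with both ends in $X_0$ or both ends outside it. Then $2U=2a+b$. Independently select each vertex of $X_0$ with probability $\frac23$, and each other vertex with probability $\frac13$. The expected weight of this cut is at least $\frac49a+\frac29b=\frac49U$.

In $B_n$, the cuts defined by $X_0$, $V_1$ and $V_2$ have total weight at least $2a+b$. One of them has weight at least $\frac23U$. ■

**Theorem 5.2** *For fixed $\epsilon$, a network of depth at most $d$, where $d\ge1$, with ratio $\frac49+\epsilon$ on $K_n$, or with ratio $\frac23+\epsilon$ on $B_n$, has size $2^{\Omega(n/d^4)}$.*

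**Proof:** Let $F$ be the output and $S$ the size. We may assume that $1\le\ln S\le n$. Take $C=(64/\epsilon)^2$ and $p=C/(2n)$, so that (4.1) holds. Let $\Sigma=\{+,-\}$, and use the following two tables on every arc:
$$r=\begin{pmatrix}0&1\\ t&0\end{pmatrix},\qquad r'=\begin{pmatrix}t&1-t\\ 0&t\end{pmatrix}.$$
Rows give the label of the tail and columns the label of the head, with $+$ first. The tables have the same row sums and the same column sums, so the models match. The cut defined by the $+$ vertices shows that $E_r[opt]\ge p|A|/4$. We now bound $opt(p\,r'(s))$.

- *The digraph $K_n$.* Take $t=\frac23$. Suppose that $\rho n$ vertices have label $+$. Consider a set $X$ that contains $an$ of the $+$ vertices and omits $bn$ of the $-$ vertices. The weight of its cut, divided by $pn^2$, is
$$\tfrac13ab+\tfrac23a(\rho-a)+\tfrac23b(1-\rho-b).$$
As $ab\le(a^2+b^2)/2$, this is at most
$$\tfrac13\big(a-\tfrac32a^2\big)+\tfrac13\big(b-\tfrac32b^2\big)+|\rho-\tfrac12|\;\le\;\tfrac19+|\rho-\tfrac12|.$$
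Hence $E[opt(p\,r'(s))]\le(\frac19+o(1))pn^2$.

- *The digraph $B_n$.* Take $t=\frac13$. The sides and the labels split $V$ into four classes $V_i^{\pm}$. No arc lies inside a class, so some optimal cut splits no class. The arcs from $V_1^+$ to $V_2^-$, and those from $V_2^+$ to $V_1^-$, form two bundles with weight $\frac23p$ per arc. There are four more bundles, with weight $\frac13p$ per arc: two opposite ones between $V_1^+$ and $V_2^+$, and two between $V_1^-$ and $V_2^-$. A cut that contains both heavy bundles contains no light one. Any other cut contains at most one heavy bundle and two light ones. The class sizes differ from $n/4$ by $O(\sqrt n)$ in expectation. Hence $E[opt(p\,r'(s))]\le(\frac43\cdot\frac1{16}+o(1))pn^2$.

Let $(\gamma,\beta)=(\frac14,\frac19)$ in the first case and $(\frac18,\frac1{12})$ in the second. The assumed ratio is then $\beta/\gamma+\epsilon$. Using this ratio for $r$, and Lemma 4.5 for $r'$, we get
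$$E_rF\ge(\beta+\epsilon\gamma-o(1))pn^2,\qquad E_{r'}F\le\Big(\beta+\frac4{\sqrt C}+o(1)\Big)pn^2 .$$
As $F\le opt$, (4.2) shows that $\mu^F_e\le1$ for every arc, so $M(F)\le pn^2$. Since $\epsilon\gamma\ge\epsilon/8$ and $4/\sqrt C=\epsilon/16$, Theorem 4.4 gives
$$\frac\epsilon{16}-o(1)\;\le\;28\,C\,d\left(\frac{\ln S}n\right)^{1/4}.$$
Thus $\ln S=\Omega(n/d^4)$. ■

To handle circuits of arbitrary depth, we use the depth reduction of Valiant, Skyum, Berkowitz and Rackoff [VSBR83]. We include a proof of the form that we need.

**Lemma 5.3** *Suppose that every parse tree of the output of a constant-free circuit of size $S$ has at most $N$ leaves, where $N\ge2$. Then the same function is computed by a network of size $O(S^4)$ and depth $O(\log N)$.*

**Proof:** We may assume that $N\le2^S$. A *context* of type $(g,h)$ is a parse tree of $g$ in which the subtree at one occurrence of $h$ is replaced by a hole. Its weight is the sum of its remaining leaves.

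We construct nodes $f_j(g)$ and $f_j(g,h)$. The value of $f_j(g)$ will be at most the largest weight of a parse tree of $g$, and at least the weight of every such tree with at most $2^j$ leaves. The value of $f_j(g,h)$ will obey the same bounds for contexts of type $(g,h)$. A maximum with no terms is left undefined, and terms that use it are omitted.

For $j=0$, take the maximum over the trees or contexts with at most one leaf. This is a maximum of some variables and possibly 0. Then let
$$f_{j+1}(g)=\max\Big\{f_j(g),\ \max_{t=t_1+t_2}\big[f_j(g,t)+f_j(t_1)+f_j(t_2)\big]\Big\},$$
$$f_{j+1}(g,h)=\max\Big\{f_j(g,h),\ \max_{t=t_1+t_2}\big[f_j(g,t)+f_j(t_1,h)+f_{j+1}(t_2)\big]\Big\}.$$
Here $t$ ranges over the sum gates, with their inputs taken in both orders. The upper bounds hold because the three parts in each term can be glued together.

For the lower bounds, consider a tree or a context with $m$ leaves, where $2^j<m\le2^{j+1}$. In a tree, let $t$ be a lowest node with more than $m/2$ leaves under it. It is a sum gate, and each of the three parts has at most $m/2$ leaves. In a context, walk from the root to the hole, counting the leaves of the subtrees that hang off the path. Let $t$ be the gate at which the count first exceeds $m/2$. The contexts above and below $t$ have at most $m/2$ leaves each, and the subtree hanging at $t$ has at most $m$.

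Each value of $j$ adds $O(S^3)$ nodes and at most two to the depth. We stop at $j=\lceil\log_2N\rceil$. ■

**Theorem 5.4** *For fixed $\epsilon$, a circuit of any depth that has, at scale $\lambda$, ratio $\frac49+\epsilon$ on $K_n$, or ratio $\frac23+\epsilon$ on $B_n$, has size $2^{\Omega(n/\log^4(\lambda n))}$.*

**Proof:** Remove the constants. Then $F(\mathbf 1_e)$ is a positive integer, so $\lambda\ge1$. Setting all the weights to 1 shows that every parse tree of the output has at most $\lambda n^2$ leaves. Apply Lemma 5.3, divide the output by $\lambda$, and use Theorem 5.2. ■

## 6 Further results

The $\frac12$-approximation algorithm of [HZ01] finds a maximum fractional independent set of the line graph. With weights, the value of that relaxation is
$$lp(w)=\max_{x\in[0,1]^V}\sum_{(u,v)\in A}w_{uv}\min\{x_u,1-x_v\}.$$
We can determine how well this value itself can be approximated.

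**Theorem 6.1** *With $lp$ in place of $opt$, a network of size $O(n^2)$ and depth one has ratio $\frac23$ on $K_n$. For fixed $\epsilon$, ratio $\frac23+\epsilon$ at depth $d\ge1$ requires size $2^{\Omega(n/d^4)}$.*

**Proof:** Bounding each minimum by the average gives $lp\le U$. In the notation of the proof of Theorem 5.1, the indicator of $X_0$ gives $lp\ge a$, and the all-$\frac12$ vector gives $2\,lp\ge a+b$. Adding these, we get $lp\ge\frac23U$.

The line graph of $B_n$ is bipartite [HZ01], so its fractional independent set polytope is integral and $lp=opt$ on $B_n$. Set the weights outside a copy of $B_{2\lfloor n/2\rfloor}$ to 0 and apply Theorem 5.2. ■

We now turn to general constraint satisfaction problems. Fix $k\ge2$, an alphabet $\Sigma$ of size $q$, and a finite family $\mathcal F$ of predicates $f:\Sigma^k\to\{0,1\}$, not all identically zero. A position is a constraint $e=(f,v_1,\dots,v_k)$ on distinct vertices. The value $opt(w)$ is the largest weight of constraints satisfied by an assignment in $\Sigma^V$.

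The following definitions are those of [CGSV21], in different notation. Let $\mathcal D$ be a distribution on pairs $(f,a)\in\mathcal F\times\Sigma^k$. For a stochastic matrix $\Pi$ on $\Sigma$, let $\beta_\Pi(f,a)=E[f(b)]$, where the $b_i$ are drawn independently from the rows $\Pi(a_i,\cdot)$. Put
$$\gamma(\mathcal D)=E_{\mathcal D}[f(a)],\qquad\beta(\mathcal D)=\max_\Pi E_{\mathcal D}[\beta_\Pi(f,a)].$$
Two distributions *match* if, for every $i$, they induce the same distribution on $(f,a_i)$. Let
$$\alpha(\mathcal F)=\inf\big\{\beta(\mathcal D')/\gamma(\mathcal D)\ :\ \mathcal D,\mathcal D'\text{ match and }\gamma(\mathcal D)>0\big\}.$$

This is the threshold for sketching algorithms. More precisely, let $\beta<\gamma$. Theorem 2.3 of [CGSV21] says that if no matching pair has $\gamma(\mathcal D)\ge\gamma$ and $\beta(\mathcal D')\le\beta$, then sketches of $O(\log^3n)$ bits separate instances of normalized value at least $\gamma$ from those of value at most $\beta$. If such a pair exists, then separating $\gamma-\epsilon$ from $\beta+\epsilon$ needs sketches of $\Omega(\sqrt n)$ bits. Our proof does not use that theorem, but part (i) below adapts the separating hyperplane behind its algorithm.

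**Theorem 6.2** *Fix $\mathcal F$ and $\epsilon$.*

*(i) There are networks of size $O(n^k)$ and depth one with ratio $\alpha(\mathcal F)$.*

*(ii) A network of depth at most $d$, where $d\ge1$, with ratio $\alpha(\mathcal F)+\epsilon$ has size $2^{\Omega(n/d^4)}$.*

**Proof:** Write $\alpha=\alpha(\mathcal F)$. Implicit constants may depend on $\mathcal F$.

(i) The matching pairs form a polytope, on which $\beta(\mathcal D')-\alpha\gamma(\mathcal D)\ge0$. The functions $\beta_\Pi$ form a compact set. By the minimax theorem, some convex combination $\bar\beta$ of them satisfies $E_{\mathcal D'}[\bar\beta]\ge\alpha\gamma(\mathcal D)$ for all matching pairs. By homogeneity, the same holds for all pairs of nonnegative measures with equal marginals. Farkas' lemma, applied to the equations between the marginals, gives numbers $c_{f,i,\sigma}$ such that
$$\alpha f(a)\;\le\;\sum_{i=1}^kc_{f,i,a_i}\;\le\;\bar\beta(f,a)\qquad\text{for all } (f,a). \tag{6.1}$$
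The left inequality implies that $\sum_i\min_\sigma c_{f,i,\sigma}\ge0$. We can therefore make all the numbers nonnegative by adding to each $c_{f,i,\sigma}$ a constant $t_{f,i}$, where $\sum_it_{f,i}=0$. Now let
$$F(w)=\sum_{v\in V}\ \max_{\sigma\in\Sigma}\ \sum_{i=1}^k\ \sum_{\substack{e=(f,v_1,\dots,v_k)\\ v_i=v}}c_{f,i,\sigma}\,w_e\;=\;\max_{s\in\Sigma^V}\sum_ew_e\sum_{i=1}^kc_{f,i,s_{v_i}} .$$
The first expression is a network of the required size and depth. The left inequality of (6.1) gives $F\ge\alpha\cdot opt$.

For the other direction, take a maximizing $s$. Draw $\Pi$ from the combination that defines $\bar\beta$, and relabel the vertices independently according to $\Pi$. By the right inequality of (6.1), the expected satisfied weight is at least $F(w)$. Thus $F\le opt$.

(ii) Choose a matching pair with $\gamma(\mathcal D)>0$ and $\beta(\mathcal D')\le(\alpha+\frac\epsilon2)\gamma(\mathcal D)$. For $e=(f,v_1,\dots,v_k)$, let
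$$r_e(s)=\mathcal D\big(f,(s_{v_1},\dots,s_{v_k})\big),$$
and define $r'$ from $\mathcal D'$ in the same way. These models match. Condition (4.1) holds with $p=C/(|\mathcal F|k^2n^{k-1})$. Put $m=p(n/q)^k=\Theta(Cn)$.

The assignment $s$ shows that $E_r[opt]\ge(\gamma(\mathcal D)-o(1))m$. To bound the optimum under $r'$, fix $s$, and let $n_\sigma$ be the number of vertices with label $\sigma$. Given any assignment, let $\Pi(\sigma,\tau)$ be the fraction of these vertices to which it gives the value $\tau$. (The row is arbitrary if $n_\sigma=0$.) Under the weights $p\,r'(s)$, the assignment satisfies weight at most
$$p\sum_{f,a}\mathcal D'(f,a)\,\beta_\Pi(f,a)\prod_{i=1}^kn_{a_i}.$$
As $E|n_\sigma-n/q|=O(\sqrt n)$, Lemma 4.5 gives
$$E_{r'}[opt]\le\big(\beta(\mathcal D')+O(C^{-1/2})+o(1)\big)m.$$

For a large enough constant $C$, an output $F$ with ratio $\alpha+\epsilon$ therefore satisfies $E_rF-E_{r'}F\ge\frac\epsilon4\gamma(\mathcal D)m$. By (4.2), $M(F)\le p|\mathcal E|=O(m)$. As before, either $\ln S>n$, or Theorem 4.4 gives $\ln S=\Omega(n/d^4)$. ■

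## 7 Concluding remarks

We found the approximation thresholds of pure dynamic programming for weighted MAX DI-CUT, both without scaling and at moderate scale. They lie strictly below what path packing and bipartite matching achieve. We also showed that shallow monotone networks and sketches have the same threshold for every finite constraint satisfaction problem.

Theorems 5.2 and 5.4 give nothing once the depth of the network, or the logarithm of the scale of the circuit, reaches $n^{1/4}$. For polynomial size networks of unrestricted depth, we know only that the threshold for MAX DI-CUT lies between $\frac49$ and $\frac12$. Our lower bounds also do not cover circuits with both minimum and maximum gates, for which the limit in (4.2) need not bound the Lipschitz constant. It would be interesting to settle these two cases.
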